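# Superposition Forwarding Achieves the Capacity of a Class of Multi-Antenna Gaussian Relay Channels with a Digital Relay Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian relay channel with $r\ge2$ antennas at the source and at the relay, an invertible source–relay matrix, a single-antenna destination, independent noises, and a noiseless relay–destination link of rate $C_0$. We prove that the superposition of decode-and-forward and compress-and-forward, with Gaussian distributions, achieves the exact capacity in two cases. The first covers every $C_0$, on an explicit set of channels and powers with nonempty interior, where the power is high and the relay hears the destination's beam weakly. The second covers every power and every channel whose destination is not a degraded version of the relay, once $C_0$ exceeds a finite threshold. The relay decodes all streams but at most one and compresses the remainder. When water-filling uses all modes and $C_0$ is large, this scheme strictly beats partial decode-and-forward with any distribution and compress-and-forward with Gaussian distributions.

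## I. Introduction

Two basic strategies are known for the relay channel of van der Meulen [1]. In Decode and Forward (DF) the relay recovers the message, or a part of it (partial DF). In Compress and Forward (CF) it describes its observation to the destination. Cover and El Gamal introduced both and combined them in [2, Theorem 7]. Following Ramalingam and Wang [3], we call the combination superposition forwarding (SF).

Ramalingam and Wang asked whether SF is of any use on Gaussian channels. For the scalar full-duplex channel, they bounded the Gaussian SF rate by the larger of a DF expression and a CF expression. They suggested looking for other strategies, non-Gaussian distributions, or better converses. Their CF expression allows correlated source and relay inputs, and Luo, Gohary and Yanikomeroglu [4] later found gains over ordinary DF and CF. Neither work shows that SF is ever both needed and optimal.

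We answer that question for multi-antenna channels with a digital relay link, known as primitive relay channels [5]. Capacities below the cut-set bound are known for modulo-sum channels [6] and for a class of state-dependent channels [7]. In the latter class, a combination of partial decoding and compression is optimal. For Gaussian channels with independent noises, the converses of [8]–[11] improve on the cut-set bound, but they leave a gap to the known achievable rates. For multiple antennas, constant-gap approximations [12] and methods for optimizing partial DF [13] are available.

In this paper we find the exact capacity in the two cases of Theorem 2. The channel need not split into parallel subchannels. Section III evaluates SF, and an eigenvector identifies the stream that the relay should leave undecoded. Section IV proves the converse over all codes and shows that superposition is needed. Section V gives examples, and Section VI concludes.

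The converse borrows two ideas. Coupling the destination's noise to the relay's observation by optimal transport is due to Bai, Wu and Özgür [9]. Auxiliary receivers were developed by Gohari and Nair [10]. We add a lossless reduction to a scalar channel (Lemma 2) and a sharp lower bound on the information that the relay fails to convey (Lemma 3).

*Notation:* Logarithms are natural, and $|\cdot|$ is the Euclidean norm. For random vectors in $\mathbb R^n$, where $n$ is the block length, we write $\langle A,A'\rangle=\frac1n\mathrm E[A^TA']$ and $\|A\|^2=\langle A,A\rangle$.

## II. Preliminaries

### A. Gaussian relay channel

The source sends $X\in\mathbb R^r$ with average power at most $P>0$. The relay and the destination receive
$$Y_2=GX+Z_2,\qquad Y_3=d^TX+Z_3 .$$
Here $G$ is an invertible $r\times r$ matrix, and $Z_2\sim N(0,I)$ and $Z_3\sim N(0,1)$ are independent and memoryless. We rescale $X$ so that $|d|=1$.

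The relay sends the destination an index $W$, which is a function of $Y_2^n$ with at most $e^{nC_0}$ values. The destination decodes from $(Y_3^n,W)$. The capacity is denoted by $C$.

Put
$$S=GX,\qquad \ell=G^{-T}d,\qquad L=|\ell| ,$$
so that $Y_3=\ell^TS+Z_3$. The destination is a stochastically degraded version of the relay exactly when $L\le1$.

### B. Known achievable rates

For this channel, [2, Theorem 7] shows that
$$\min\{I(U;Y_2)+I(X;Y_3,\hat Y_2|U),\ \ I(X;Y_3)+C_0-I(\hat Y_2;Y_2|U,X,Y_3)\}\tag{1}$$
is achievable for every $p(u,x)p(\hat y_2|y_2,u)$ that meets the power constraint and
$$I(\hat Y_2;Y_2|U,Y_3)\le C_0 .\tag{2}$$

Let $R_{PDF}$ be the supremum of (1) over all distributions with constant $\hat Y_2$. It includes DF and direct transmission. Let $R_{CF}$ be the supremum over jointly Gaussian distributions with constant $U$.

## III. Decoding All Streams but One

Throughout, $Q$ ranges over positive semidefinite matrices with trace at most $P$. For $m\in[0,1]$ define
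$$\Sigma=GQG^T,\qquad B=\Sigma(I+\Sigma)^{-1},$$
$$\mu(Q,m)=\max\{0,\ \lambda_{\max}(B^{1/2}(\ell\ell^T-mI)B^{1/2})\},$$
$$F(Q,m)=\tfrac12\log\det(I+\Sigma)+\tfrac12\log(1+\mu(Q,m)).$$
Write $\mu_0=\mu(Q,0)=\ell^TB\ell$. Since $0\preceq B\prec I$,
$$\mu_0-m\le\mu(Q,m)\le\mu_0 .\tag{3}$$
The value $F(Q,0)$ is $I(X;Y_2,Y_3)$ for $X\sim N(0,Q)$. Its maximum over $Q$, attained by water-filling, is denoted by $C_\infty$.

**Theorem 1.** *SF with jointly Gaussian distributions achieves*
$$R^*=\max_{Q,\ 0<m\le1}\ \min\Big\{F(Q,m),\ \tfrac12\log(1+d^TQd)+C_0+\tfrac12\log m\Big\}.\tag{4}$$

*Proof.* Fix $(Q,m)$ and let $X\sim N(0,Q)$. If $\mu=0$, take $U=X$ and $\hat Y_2$ constant. Suppose now that $\mu>0$.

*a) The undecoded stream.* Choose a unit vector $v$ with $(\ell\ell^T-mI)Bv=\mu v$, and put
$$f=Bv,\qquad \beta=v^Tf\in(0,1),\qquad p=\ell^Tf .$$
The eigenvalue equation and its inner product with $f$ give
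$$p\ell=\mu v+mf,\qquad p^2=\mu\beta+m|f|^2 .\tag{5}$$
We choose the sign of $v$ so that $p>0$.

The vector $y=(I-B)v$ satisfies
$$\Sigma y=f,\qquad y^T\Sigma y=\beta-|f|^2>0 .\tag{6}$$
Let $\sigma=1/(\beta-|f|^2)$, $\xi=\sigma y^TS$ and $U=S-f\xi$. Then $\xi$ has variance $\sigma$ and is independent of $U$.

*b) Compression.* With an independent $Z'\sim N(0,1)$, let
$$\hat Y_2=\sqrt{1-m}\,f^TY_2/|f|+\sqrt m\,Z'.$$

*c) Rate analysis.* We have $I(\hat Y_2;Y_2|U,X,Y_3)=-\frac12\log m$. By (5),
$$I(X;Y_2|U)=\tfrac12\log(1+\sigma|f|^2)=\tfrac12\log(\sigma\beta),$$
$$I(X;Y_3,\hat Y_2|U)=\tfrac12\log\big(1+\sigma p^2+\sigma(1-m)|f|^2\big)=\tfrac12\log\big(\sigma\beta(1+\mu)\big).$$
Since $I(U;Y_2)=I(X;Y_2)-I(X;Y_2|U)$, the two terms of (1) equal those of (4).

*d) The link constraint.* If $I(U;Y_2)<I(U;Y_3)$, replacing $U$ by a constant does not decrease (1). We may therefore assume $I(U;Y_2)\ge I(U;Y_3)$. If (2) fails, degrade $\hat Y_2$ with Gaussian noise until (2) holds with equality. This increases the second term of (1). At equality, the first term exceeds the second by $I(U;Y_2)-I(U;Y_3)\ge0$. So the minimum has not decreased. ∎

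## IV. Optimality of the Superposition Scheme

In this section $X,S,Y_2,Y_3$ denote the length-$n$ sequences of an arbitrary code, and linear maps act letter by letter. Let
$$Q=\frac1n\sum_{i=1}^n\mathrm E[X_iX_i^T],\qquad \delta=\frac1nH(W|X),\qquad I_n=\frac1nI(X;Y_3,W).$$
By Fano's inequality, it is enough to show that $I_n\le R^*$ for every code. Two bounds are immediate:
$$I_n\le F(Q,0),\qquad I_n\le\tfrac12\log(1+d^TQd)+C_0-\delta .\tag{7}$$
The first holds because $W$ is a function of $Y_2$. The second follows from $I(X;W|Y_3)\le H(W)-H(W|X)$. Our task is to replace $F(Q,0)$ by $F(Q,e^{-2\delta})$.

### A. Gaussian coupling

**Lemma 1.** *Let $A\in\mathbb R^n$ have finite second moment and finite entropy $h(A|T)$, and let $c>0$. One can generate from $(A,T)$ a vector $N\sim N(0,I)$, independent of $T$, such that*
$$\frac{\langle N,A\rangle}{\sqrt c}\ \ge\ 1+\frac1nh(A|T)-\frac12\log(2\pi ec).$$

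*Proof.* See Appendix A.

### B. Reduction to a scalar channel

Let
$$\chi(x)=x(1+x)^2\big(1+\log(1+1/x)\big).$$
This function is increasing and tends to zero as $x\to0$. For $\alpha,a>0$ and $m\in(0,1]$, put $\nu=ma^2(1+\alpha)/\alpha$. We call $(\alpha,a,m)$ *regular* if $\nu<1$ and, for some $\tau\in(a^2,1)$,
$$\Big(1+\frac{a^2}{\alpha}\Big)\Big(\nu+\chi\Big(\frac{\tau\nu}{1-\tau}\Big)\Big)\le(1-\nu)^4(\tau-a^2).\tag{8}$$
Lemma 4 in Appendix B gives a tight converse for scalar channels with regular parameters.

Fix $m\in(0,1]$ with $\mu=\mu(Q,m)>0$, and take $v,f,\beta,p$ from Section III. Write $f=\beta v+z$, so that $z\perp v$. Define
$$\zeta=\frac{m|z|^2}{\beta^2},\qquad m_2=\frac{m+\zeta}{1+\zeta},\qquad m_1=\frac m{m_2},\qquad \mu_2=\frac{\mu-\zeta}{1+\zeta}.$$
When $\mu_2>0$, also define
$$\alpha=\frac\beta{1-\beta},\qquad \frac1{a^2}=m_2+\frac{\mu_2}\beta,\qquad \lambda=\frac{\beta m_2}{1+\mu_2}.$$
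We call $(Q,m)$ *admissible* if $\mu>0$, $\mu_2>0$ and $(\alpha,a,m_2)$ is regular.

**Lemma 2.** *If $(Q,m)$ is admissible, then*
$$I_n\le F(Q,m)+\lambda\big(\delta+\tfrac12\log m\big).$$

*Proof.* Let $T$ be the projection of $Y_2$ onto $v^\perp$. Split $\delta=\delta_1+\delta_2$, where
$$n\delta_1=I(W;T|X),\qquad n\delta_2=H(W|X,T).$$
Introduce the auxiliary receiver $J=v^TS/a+Z_J$, whose standard Gaussian noise is independent of everything else.

*Step 1: replacing $Y_3$ by $(T,J)$.* We claim that
$$I_n\le\tfrac1nI(X;T,J,W)+\tfrac12\log(1+\zeta)+\lambda\big(\delta_1+\tfrac12\log m_1\big).\tag{9}$$
If $z=0$, then $\zeta=0$, $m_1=1$ and $\ell=v/a$ by (5), so (9) is clear.

Suppose $z\ne0$, and let $Y_z$ and $Z_z$ be the components of $Y_2$ and $Z_2$ along $z/|z|$. Note that $Y_z$ is a function of $T$. Lemma 1, applied to $Z_z$ given $(X,W)$, yields a standard Gaussian $N$ independent of $(X,W)$ with
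$$1-\frac{\langle N,Z_z\rangle}{\sqrt{m_1}}\le\delta_1+\tfrac12\log m_1 .\tag{10}$$

Define positive numbers $c_1,c_2,w$ by
$$p^2c_1^2=\zeta\beta^2m_2,\qquad p^2c_2^2=\beta(\mu_2+\beta m_2),\qquad p^2w=\beta\zeta(1+\mu_2).$$
Equivalently, $c_1=m|z|/(p\sqrt{m_1})$ and $c_2=\beta/(ap)$. We have
$$m|f|^2=\beta^2(m+\zeta)=\beta^2m_2(1+\zeta),\tag{11}$$
so (5) gives $c_1^2+c_2^2+w=1$. Also $c_1^2/w=\lambda$.

With fresh standard Gaussian noise $Z^\circ$, put
$$Y'=\ell^TS+c_1N+c_2Z_J+\sqrt w\,Z^\circ .$$
Its noise is standard Gaussian and independent of $(X,W)$. Hence $(X,W,Y')$ has the same law as $(X,W,Y_3)$.

Consider the residual
$$\Xi=Y'-(1+\zeta)\big(c_1Y_z/\sqrt{m_1}+c_2J\big).$$
By (5), the coefficient vector of $S$ in $\Xi$ is
$$\frac1p\Big[(\mu+m\beta)v+mz-(m+\zeta)z-\big(\beta(m+\zeta)+\mu-\zeta\big)v\Big]=\frac\zeta p(I-B)v .$$
Using (6),
$$\|\Xi\|^2=\frac{\zeta^2}{p^2}(\beta-|f|^2)+c_1^2\Big[1+\frac{(1+\zeta)^2}{m_1}-2(1+\zeta)\frac{\langle N,Z_z\rangle}{\sqrt{m_1}}\Big]+\zeta^2c_2^2+w .$$
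By (11), $p^2c_1^2(1+\zeta)^2/m_1=\zeta(m+\zeta)|f|^2$. Substituting this and using (11) again gives
$$\|\Xi\|^2=(1+\zeta)\,w\Big[1+2\lambda\Big(1-\frac{\langle N,Z_z\rangle}{\sqrt{m_1}}\Big)\Big].\tag{12}$$

Now
$$nI_n\le I(X;T,J,W)+I(X;Y'|T,J,W),$$
and the last term is at most
$$h(\Xi)-h(\sqrt w\,Z^\circ)\le\tfrac n2\log(\|\Xi\|^2/w).$$
Together with (10), (12) and $\log(1+x)\le x$, this proves (9).

*Step 2: the scalar channel.* Let $A$ be $v^TS$ minus its best time-invariant, letterwise linear estimate from $T$. The Schur complement formula gives
$$1+\|A\|^2=\frac1{v^T(I+\Sigma)^{-1}v}=\frac1{1-\beta}.$$
Thus $\|A\|^2=\alpha$, and
$$\tfrac1nI(X;T)\le\tfrac12\log\det(I+\Sigma)-\tfrac12\log(1+\alpha).\tag{13}$$

Given $T$, the relay's remaining observation is equivalent to $A+v^TZ_2$, and $J$ is equivalent to $A/a+Z_J$. Both noises are independent of $(X,T)$. Therefore
$$I(X;J,W|T)=I(A;J,W|T),\qquad H(W|A,T)=n\delta_2 .$$
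Apply Lemma 4 with parameters $(\alpha,a,m_2)$. Since $1+\alpha(a^{-2}+1-m_2)=(1+\alpha)(1+\mu_2)$, the multiplier in that lemma equals our $\lambda$, and
$$\tfrac1nI(X;J,W|T)\le\tfrac12\log\big((1+\alpha)(1+\mu_2)\big)+\lambda\big(\delta_2+\tfrac12\log m_2\big).\tag{14}$$
Combine (9), (13) and (14), using $(1+\zeta)(1+\mu_2)=1+\mu$ and $m_1m_2=m$. ∎

### C. Main result

**Theorem 2.** *For the channel of Section II-A, $C=R^*$ in each of the following cases.*

*(a) The link rate $C_0\ge0$ is arbitrary, and*
$$7L\Big(|Gd|^2+\frac{4r}P\Big)\le1 .\tag{15}$$

*(b) The power $P>0$ is arbitrary, $L>1$, and $C_0$ exceeds a finite threshold that depends on $(G,d,P)$.*

*Proof.* Theorem 1 gives $C\ge R^*$. For the converse we first record two estimates, valid whenever $\mu>0$. Since $|f|^2\le\beta$,
$$\zeta\le m(1-\beta)/\beta .\tag{16}$$
By (5), $\mu\le p\,\ell^Tv\le pL$. By Cauchy–Schwarz and (3), $p^2\le\mu_0\beta\le(1+\mu)\beta$. With (16), these give
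$$1+\mu_2=\frac{1+\mu}{1+\zeta}\ \ge\ (1+\mu)\beta\ \ge\ \frac{\mu^2}{L^2}.\tag{17}$$

*Case (a).* Since $1=\ell^TGd\le L|Gd|$, condition (15) implies $L\ge7$. We distinguish two kinds of codes.

Suppose first that $\mu_0\ge5L$, and take $m=e^{-2\delta}$. Then $\mu\ge5L-1\ge4.8L$, so $\mu_2\ge22$ by (17). It follows that
$$a^2+\frac{a^2}\alpha=\frac{a^2}\beta=\frac1{\mu_2+\beta m_2}\le\frac1{22},\qquad \nu=\frac{m_2a^2}\beta\le\frac1{22}.$$
With $\tau=1/2$, the left side of (8) is below $0.27$ and the right side is above $0.37$. Thus $(Q,m)$ is admissible. Lemma 2 and (7) give $I_n\le R^*$.

Suppose next that $\mu_0<5L$. Let
$$Q'=\Big(1-\frac1{4r}\Big)Q+\frac P{4r}dd^T .$$
Then $d^TQ'd\ge d^TQd$ and $\det(I+GQ'G^T)\ge\frac34\det(I+\Sigma)$. Since $B$ is monotone in $Q$,
$$1+\mu(Q',1)\ge\mu(Q',0)\ge\frac1{|Gd|^2+4r/P}\ge7L .$$
As $\frac34\cdot7L\ge1+5L$, we get $F(Q',1)\ge F(Q,0)$. So the two terms of (4) at $(Q',1)$ dominate the two bounds in (7), and again $I_n\le R^*$.

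*Case (b).* We have $C\le C_\infty$ by (7), and $R^*\to C_\infty$ as $C_0\to\infty$. If some maximizer of $F(\cdot,0)$ has $\mu_0=0$, then $m=1$ gives $R^*=C_\infty$ for all $C_0\ge C_\infty$, and we are done. Otherwise, by compactness, there is $c>0$ such that
$$\mu_0\le c\quad\Longrightarrow\quad F(Q,0)\le C_\infty-c .$$

Let $m\to0$. The following statements hold uniformly over $Q$ with $\mu_0\ge c$. By (3) and (17), $\mu$ and $\beta$ stay bounded away from zero, and hence so does $\alpha$. By (16), $\zeta\to0$ and $m_2\to0$. Taking norms in (5) gives
$$L^2(\mu\beta+m|f|^2)=|\mu v+mf|^2 ,$$
so $\mu/\beta\to L^2$. Therefore $a^2\to L^{-2}<1$ and $\nu\to0$. Fixing $\tau\in(L^{-2},1)$ in (8), we find $m_0\in(0,1]$ such that $(Q,m)$ is admissible whenever $\mu_0\ge c$ and $m\le m_0$.

Take $C_0$ so large that $R^*\ge C_\infty-c$ and $C_0+\frac12\log m_0\ge C_\infty$. Every code falls into one of three cases.

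1. If $\mu_0\le c$, then $I_n\le C_\infty-c\le R^*$.
2. If $\mu_0>c$ and $e^{-2\delta}\le m_0$, then Lemma 2 with $m=e^{-2\delta}$, together with (7), gives $I_n\le R^*$.
3. If $\mu_0>c$ and $e^{-2\delta}>m_0$, then Lemma 2 with $m=m_0$ gives $I_n\le F(Q,m_0)$. This is the smaller term of (4) at $(Q,m_0)$, so $I_n\le R^*$. ∎

### D. Discussion

The proof uses two different directions at the relay. The scheme compresses along $f$, while the converse reveals to the destination everything orthogonal to $v$. These directions coincide for parallel channels with independent inputs. In general they differ, and Step 1 of Lemma 2 accounts for the difference without loss.

We next show that neither component of SF can be dropped.

**Theorem 3.** *Suppose that $P$ is large enough that the water-filling covariance $Q_\infty$ is positive definite. There is $c>0$ such that, for all sufficiently large $C_0$,*
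$$0<C_\infty-R^*\le c^{-1}e^{-2C_0},\qquad C_\infty-R_{CF}\ge c\,e^{-2C_0/r},\qquad C_\infty-R_{PDF}\ge c .$$
*If also $L>1$, then $\max\{R_{PDF},R_{CF}\}<C=R^*<C_\infty$ for all sufficiently large $C_0$.*

For large $C_0$ the cut-set bound equals $C_\infty$, so the capacity in the last statement lies strictly below it.

*Proof.* Since $G$ is invertible, $F(\cdot,0)$ is strictly concave and $Q_\infty$ is its only maximizer. At $Q_\infty$ we have $B\succ0$, so $\mu(Q_\infty,m)<\mu_0$ for $m>0$. Hence $F(Q,m)<C_\infty$ for all $Q$ and all $m>0$, and so $R^*<C_\infty$. The choice $Q=Q_\infty$, $m=e^{-2(C_0-C_\infty)}$, together with (3), gives the upper bound on $C_\infty-R^*$.

For Gaussian CF, let
$$M=\mathrm{Cov}(Y_2|X,\hat Y_2),\qquad H=I-(I+\mathrm{Cov}(S|Y_3))^{-1}.$$
Constraint (2) implies $\det M\ge e^{-2C_0}$. Also $\mathrm{Cov}(Y_2|Y_3,\hat Y_2)=(M^{-1}-H)^{-1}$. The rate therefore falls short of $F(Q,0)$ by at least
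$$I(X;Y_2|Y_3,\hat Y_2)=-\tfrac12\log\det(I-MH)\ge\tfrac12\mathrm{tr}(MH)\ge\tfrac r2\lambda_{\min}(H)\,e^{-2C_0/r}.$$
On a small neighborhood of $Q_\infty$, $\lambda_{\min}(H)$ is bounded away from zero. Outside it, $F(Q,0)$ is bounded away from $C_\infty$.

For partial DF we use Sato's argument [14]. The quantity $I(U;Y_2)+I(X;Y_3|U)$ does not depend on the noise correlation $q=\mathrm E[Z_2Z_3]$, and it is at most $I(X;Y_2,Y_3)$. For an input with second moment matrix $Q$ and any $|q|<1$, it is thus at most
$$\tfrac12\log\det(I+\Sigma)+\tfrac12\log\Big(1+\frac{(\ell-q)^TB(\ell-q)}{1-|q|^2}\Big).$$
When $\mu(Q,m)>0$, take $q=mf/p$. By (5), $\ell-q=\mu v/p$ and $1-|q|^2\ge\mu\beta/p^2$, so the bound is at most $F(Q,m)$. Let $m$ increase to 1 or to the first zero of $\mu$, and take $q=0$ if $\mu_0=0$. This gives
$$R_{PDF}\le\max_QF(Q,1)<C_\infty .$$

The last statement follows from Theorem 2(b), since $r\ge2$. ∎

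## V. Numerical Result

Let $r=2$, $d=(1,0)^T$ and
$$G=\begin{pmatrix}g&1\\0&1\end{pmatrix},\qquad g>0 .$$
Then $|Gd|=g$ and $L=\sqrt2/g$. The vector $d$ is not an eigenvector of $G^TG$, so no rotation of the antennas turns this into a parallel channel.

For $g=0.05$ and $P\ge3200$, condition (15) holds. Formula (4) is then the capacity at every link rate.

For $g=1$ and $P=14/3$, Theorems 2(b) and 3 apply. Here
$$Q_\infty=\frac13\begin{pmatrix}7&1\\1&7\end{pmatrix},\qquad \det(I+\Sigma)=14,\qquad C_\infty=\tfrac12\log27 ,$$
and $\mu(Q_\infty,m)$ is the positive root of
$$42\mu^2-(39-55m)\mu-16m(2-m)=0 .$$
The table gives rates for a link of 3 bits per channel use.

| Scheme or bound | Rate (bits) |
|---|---|
| Gaussian CF with input $Q_\infty$ and the best split of the link between the eigenmodes of $\mathrm{Cov}(S\mid Y_3)$ | 2.166 |
| Upper bound on partial DF, all distributions, from $q=\ell/2$ | 2.182 |
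| SF with $Q_\infty$ and $m=1/8$ | 2.354 |
| Cut-set bound | 2.377 |

The table shows the size of the superposition gain. We do not claim that 3 bits is above the threshold in Theorem 2(b).

## VI. Conclusion

Under either condition of Theorem 2, Gaussian superposition forwarding achieves the capacity of the multi-antenna Gaussian relay channel with a digital link and a single-antenna destination. Under the conditions of Theorem 3, partial DF and Gaussian CF both fall strictly short of it.

The argument does not cover singular source–relay matrices, destinations with several antennas, the degraded case $L\le1$, or small link rates outside (15). It also does not settle the in-band scalar channel studied in [3].

## Appendix

### A. Proof of Lemma 1

Talagrand's inequality [15] states that any law $\mathsf P$ on $\mathbb R^n$ can be coupled with $N\sim N(0,I)$ so that the mean squared distance is at most $2D(\mathsf P\,\|\,N(0,I))$. Apply it to the law of $A/\sqrt c$ given $T$, and average over $T$:
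$$\mathrm E|A/\sqrt c-N|^2\le \mathrm E|A|^2/c+n\log(2\pi c)-2h(A|T).$$
Expanding the square gives the claim. The conditional law of $N$ does not depend on $T$, so $N$ is independent of $T$. ∎

### B. Two lemmas for the scalar channel

Let $(A,T)$ be arbitrary with $A\in\mathbb R^n$ and $\|A\|^2=\alpha$. Let $(\alpha,a,m)$ be regular, with $\tau$ as in (8), and put
$$\beta=\frac\alpha{1+\alpha},\qquad \gamma=\frac\alpha{a^2},\qquad \nu=\frac{ma^2}\beta .$$
Let
$$Y=A+Z,\qquad J=A/a+Z_J,\qquad \tilde Y=Y+\sqrt\nu\,\tilde Z ,$$
where the three noises are standard Gaussian and independent of each other and of $(A,T)$. Let $W$ be a finite-valued function of $(Y,T)$.

*Every density, entropy, mutual information and conditional expectation below is conditioned on $T$, which we suppress.* Define $\delta$, $D$ and $\rho$ by
$$n\delta=H(W|A),\qquad D=\tfrac12\log(1+\gamma)-\tfrac1nI(A;J),\qquad h(Y|A,W,\tilde Y)=\tfrac n2\log(2\pi e\rho).$$
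Then $D\ge0$ and $0<\rho\le\nu$.

**Lemma 3.** $\ \frac1nI(A;Y|W,\tilde Y)\ge-\frac12\log(1-\beta\rho)-D$.

The proof observes $Y$ with increasing precision. It uses the I-MMSE formula [16] and a form of the single-crossing property [17]. A similar process is used in [18] to prove stability of entropy inequalities.

*Proof.* *Step 1: $D$ controls the nonlinear part of the estimate of $A$.* Write $Z$ as the endpoint of a Brownian motion $(Z_s)_{0\le s\le1}$ whose bridge is independent of everything else. Let $Y_s=A+Z_s$ have density $p_s$, and set
$$e_s=\frac{Y_s+(\alpha+s)\nabla\log p_s(Y_s)}{1+\alpha}.$$
For $s<s'$, the score identity and Tweedie's formula give
$$\mathrm E[\nabla\log p_s(Y_s)|Y_{s'}]=\nabla\log p_{s'}(Y_{s'}),\qquad \mathrm E[Y_s|Y_{s'}]=Y_{s'}+(s'-s)\nabla\log p_{s'}(Y_{s'}).$$
These identities and integration by parts yield
$$\mathrm E[e_s|Y_{s'}]=e_{s'},\qquad e_1=\mathrm E[A|Y]-\beta Y,\qquad \langle e_s,Y_s\rangle=0 .\tag{18}$$
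In particular, $\|e_s\|$ is nonincreasing.

Let $\Delta(s)=\frac12\log(2\pi e(\alpha+s))-\frac1nh(Y_s)\ge0$. Then $\Delta(a^2)=D$, and de Bruijn's identity gives
$$-\Delta'(s)=\frac{(1+\alpha)^2\|e_s\|^2}{2(\alpha+s)^2}.$$
Integrating over $[a^2,\tau]$ and using $\alpha+\tau\le1+\alpha$, we obtain
$$\|e_\tau\|^2\le\frac{2\beta(1+a^2/\alpha)}{\tau-a^2}\,D .\tag{19}$$

*Step 2: the observation process.* Let $O_t$ consist of $W$, $\tilde Y$ and $(sY+B_s)_{s\le t}$, where $B_s$ is a new Brownian motion. Put
$$\bar Y_t=\mathrm E[Y|O_t],\qquad \hat Y_t=\mathrm E[Y|A,O_t],$$
$$u(t)=\|Y-\bar Y_t\|^2,\qquad M(t)=\|Y-\hat Y_t\|^2,\qquad k(t)=\frac{\rho}{1+\rho t}.$$
By the I-MMSE formula, the path up to time $t$ carries information $\frac n2\int_0^tu$ about $Y$ given $O_0$, and $\frac n2\int_0^tM$ given $(A,O_0)$. Their difference is the information it carries about $A$. Hence
$$\tfrac2nI(A;Y|W,\tilde Y)\ge\int_0^\infty(u-M)\,dt .\tag{20}$$
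The conditional entropy power inequality gives $\int_0^tM\ge\log(1+\rho t)$, that is,
$$\int_0^t(M-k)\ge0\quad\text{for all }t .\tag{21}$$

For $\theta>0$, let $V=\theta Y+\sqrt\theta\,Z''$, where $Z''$ is standard Gaussian and independent of $(A,T,Y,O_t)$. Put
$$\hat Y'=\mathrm E[Y|A,O_t,V],\qquad E_t=\frac{\hat Y'}{k(t+\theta)}-\frac{\hat Y_t}{k(t)}-V=\frac{\hat Y'-\hat Y_t}{k(t+\theta)}-(V-\theta\hat Y_t).$$
We have
$$\|\hat Y'-\hat Y_t\|^2=M(t)-M(t+\theta),\qquad \|V-\theta\hat Y_t\|^2=\theta^2M(t)+\theta,$$
and the inner product of these two vectors is $\theta M(t)$. Therefore
$$\|E_t\|^2=\varphi(t)-\varphi(t+\theta),\qquad\text{where }\varphi=(M-k)/k^2 .\tag{22}$$

So $\varphi$ is nonincreasing, and $M-k$ changes sign at most once. By (21) and $M(t)\le\min\{\nu,1/t\}$, the function $M-k$ is absolutely integrable. Let $\eta=-d\varphi$, a nonnegative measure, and let $\Lambda=\int_0^\infty k(M-k)\,dt$. Since $\int_0^\infty k^2(k-\rho/2)\,dt=0$, (21) and Fubini's theorem give
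$$\Lambda\ge\int_0^\infty k^2\Big(k-\frac\rho2\Big)\varphi\,dt=\frac\rho2\int s\,k(s)^2\,\eta(ds).\tag{23}$$

Let $\omega(t)=\max\{1,t/\theta\}$. For $t\in[(s-\theta)_+,s]$ we have $k(t)\le(1+\theta\rho)k(s)$, and the integral of $\omega$ over that interval is at most $s$. By (22) and (23),
$$\int_0^\infty k^2\omega\|E_t\|^2dt\le\frac{2(1+\theta\rho)^2}{\rho}\Lambda .$$
Since $k^2\le\rho^2/(1+\rho t)$, we also have
$$\int_0^\infty\frac{k^2}\omega\,dt\le\theta\rho^2\Big(1+\log\Big(1+\frac1{\theta\rho}\Big)\Big).$$
Cauchy–Schwarz and $\rho\le\nu$ now give
$$\int_0^\infty k^2\|E_t\|\,dt\le\sqrt{2\chi(\theta\nu)\Lambda}.\tag{24}$$

*Step 3: using that $W$ depends on $A$ only through $Y$.* Fix $t$ and put
$$K_t=\hat Y_t-\bar Y_t-k(A-\beta\bar Y_t),\qquad c_t=\langle A-\beta Y,\ Y-\bar Y_t\rangle .$$
Since $\|A-\beta Y\|^2=\beta$,
$$\langle\hat Y_t-\bar Y_t,\ A-\beta\bar Y_t\rangle=c_t+\beta u,\qquad \|A-\beta\bar Y_t\|^2=\beta+2\beta c_t+\beta^2u .$$
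Expanding $\|K_t\|^2$, with $\|\hat Y_t-\bar Y_t\|^2=u-M$, gives
$$(1-\beta k)^2u=M-\beta k^2+\|K_t\|^2+2k(1-\beta k)c_t .\tag{25}$$

Given $Y$, the observation $O_t$ is independent of $(A,Y_\tau)$. Since $\langle A-\beta Y,Y\rangle=0$, (18) yields
$$c_t=-\langle e_1,\bar Y_t\rangle=-\langle e_\tau,\bar Y_t\rangle .$$
Choose
$$\theta=\frac\tau{1-\tau},\qquad V=\frac{Y_\tau}{1-\tau}-A .$$
This $V$ has the form required in Step 2, with $Z''$ the normalized Brownian bridge at time $\tau$. As $e_\tau$ is a function of $(A,V)$,
$$\langle e_\tau,\hat Y'\rangle=\langle e_\tau,Y\rangle=\langle e_\tau,Y_\tau\rangle=0 .$$
Consequently
$$k\langle e_\tau,E_t\rangle=-\langle e_\tau,\hat Y_t-kA\rangle=-\langle e_\tau,K_t\rangle+(1-\beta k)c_t .$$
Insert this in (25) and complete the square in $K_t$:
$$(1-\beta k)^2u\ge M-\beta k^2-k^2\|e_\tau\|^2-2k^2\|e_\tau\|\,\|E_t\| .$$
Since $\beta k\le\nu$, it follows that
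$$u-M\ge\frac{\beta k^2}{1-\beta k}+(M-k)\Big[\frac1{(1-\beta k)^2}-1\Big]-\frac{k^2\big(\|e_\tau\|^2+2\|e_\tau\|\,\|E_t\|\big)}{(1-\nu)^2}.\tag{26}$$

*Step 4: integration.* As $k'=-k^2$, the first term of (26) integrates to $-\log(1-\beta\rho)$. The function $(1-\beta k)^{-2}-1-2\beta k$ is nonnegative and decreasing in $t$. So by (21), the second term integrates to at least $2\beta\Lambda$. Using (24) and then minimizing over $\Lambda\ge0$,
$$\begin{aligned}\int_0^\infty(u-M)\,dt&\ge-\log(1-\beta\rho)+2\beta\Lambda-\frac{\rho\|e_\tau\|^2+2\|e_\tau\|\sqrt{2\chi(\theta\nu)\Lambda}}{(1-\nu)^2}\\&\ge-\log(1-\beta\rho)-\frac{\nu+\chi(\theta\nu)}{\beta(1-\nu)^4}\,\|e_\tau\|^2 .\end{aligned}$$
By (19) and (8), the subtracted term is at most $2D$. The lemma follows from (20). ∎

**Lemma 4.** *With $\lambda=\alpha m/(1+\gamma+\alpha(1-m))$,*
$$\tfrac1nI(A;J,W)\le\tfrac12\log\big(1+\gamma+\alpha(1-m)\big)+\lambda\big(\delta+\tfrac12\log m\big).$$

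*Proof.* Put
$$b=\frac\lambda{1+\lambda},\qquad \kappa=\frac{m\nu}{m+\nu},\qquad \Gamma=\frac{1+\gamma+\alpha(1-m)}{1+\gamma}.$$
The definition of $\nu$ gives
$$b(m+\nu)=a^2m^2,\qquad \beta\kappa=b,\qquad 1+\alpha+\nu=\frac{(1+\alpha)(\gamma+m)}\gamma .\tag{27}$$

Apply Lemma 1 to $\tilde Y$ given $(A,W,T)$, with $c=m+\nu$. With the resulting $N$ and fresh standard Gaussian noise $Z^\circ$, set
$$J'=A/a+\sqrt b\,N+\sqrt{1-b}\,Z^\circ .$$
Then $(A,W,T,J')$ has the same law as $(A,W,T,J)$. Hence
$$\begin{aligned}I(A;J,W)&\le I(A;\tilde Y)+I(A;W|\tilde Y)+h(J'|\tilde Y)-h(\sqrt{1-b}\,Z^\circ)\\&=I(A;J)+I(A;W|\tilde Y)+h(\tilde Y|J')-\tfrac n2\log\big(2\pi e(1+\nu)(1-b)\big).\end{aligned}\tag{28}$$

By (27),
$$\Big\|\tilde Y-\frac{a(\gamma+m)}{1+\gamma}J'\Big\|^2=\frac{(\gamma+m)\Gamma}{\gamma}\Big[1+2\lambda\Big(1-\frac{\langle N,\tilde Y\rangle}{\sqrt{m+\nu}}\Big)\Big].$$
The Gaussian entropy bound and Lemma 1 therefore give
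$$\tfrac1nh(\tilde Y|J')\le\tfrac12\log\frac{2\pi e(\gamma+m)\Gamma}\gamma-\lambda\Big[\tfrac1nh(\tilde Y|A,W)-\tfrac12\log\big(2\pi e(m+\nu)\big)\Big].\tag{29}$$

Next, $I(A;W|\tilde Y)=I(A;Y|\tilde Y)-I(A;Y|W,\tilde Y)$. Linear estimation of $Y$ from $\tilde Y$ and (27) bound the first term by $\frac n2\log\frac{\gamma(1+\nu)}{\gamma+m}$. Lemma 3 bounds the second term from below. The function $-\frac12\log(1-\beta\rho)$ is convex in $\log\rho$, with slope $\lambda/2$ at $\rho=\kappa$. Thus
$$\tfrac1nI(A;W|\tilde Y)\le\tfrac12\log\frac{\gamma(1+\nu)(1-b)}{\gamma+m}-\frac\lambda2\log\frac\rho\kappa+D .\tag{30}$$

Finally, expanding $h(Y,\tilde Y|A,W)$ in both orders gives
$$\tfrac1nh(\tilde Y|A,W)+\tfrac12\log\rho=\tfrac12\log(2\pi e\nu)-\delta .$$
Since $(m+\nu)\kappa=m\nu$, the terms containing $\lambda$ in (29) and (30) sum to $\lambda(\delta+\frac12\log m)$. Substitute both bounds into (28) and use $\frac1nI(A;J)+D=\frac12\log(1+\gamma)$. ∎
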